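# Spurious Trends and Cycles in Concurrent Time Series: The Maximum Autocorrelation Factors of White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent time series from monitoring networks or climate proxies can be combined by MAF [Maximum Autocorrelation Factors] to reveal a common trend. MAF returns time series whether or not a trend is present, and we determine what these series are when it is absent. For $p$ cross-correlated Gaussian white noise series of length $n$, with $p/n$ bounded below one, every factor behaves like an autoregression of order two. All $p$ factors have asymptotically the same second partial autocorrelation, $-p/(2n-p)$. When $p$ is proportional to $n$, the factors become damped random oscillations with a common damping rate, and the leading factor is critically damped. We identify the law of the entire path of each factor, with a total variation error that vanishes as a power of $n$. As an application we compare two tests for a smooth trend. Below the signal-to-noise ratio $\sqrt{p/(2n-p)}$, the autocorrelation of the leading factor has no asymptotic power beyond the level of the test. Its empirical signal-to-noise ratio has an explicit limiting power, which tends to one at that boundary.

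## 1 Introduction and Preliminaries

Suppose that $p$ concurrent time series $Z(t)\in\mathbb R^p$ are recorded at times $t=1,\dots,n$. The leading MAF (Switzer and Green, 1984) is the combination $w'Z(t)$ with the largest lag-one autocorrelation. Each later factor maximizes the same criterion among combinations uncorrelated with the earlier ones. The same construction is the linear case of slow feature analysis (Wiskott and Sejnowski, 2002).

Haugen, Rajaratnam and Switzer (2015) showed that MAF maximizes the SNR [signal-to-noise ratio] in a signal-plus-noise model, and proved consistency for fixed $p$. To decide whether an extracted trend is real, they smooth the leading factor and compare the smooth with the residual. In their simulations this test was more powerful than one based on the maximized autocorrelation.

Their statistic depends on the shape of the factor, which the eigenvalues do not describe. This leads to our question: *what kind of time series is a MAF of pure noise?*

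### 1.1 Spurious factors

Slutsky (1937) observed that filtering noise over time creates cycles. MAF applies no such filter, since every fixed combination $w'Z(t)$ of white noise series is white. Any structure in the factors comes from the choice of $w$. Spurious factors have been studied for persistent inputs such as random walks, by Antognini and Sohl-Dickstein (2018) and Onatski and Wang (2021) for principal components, and by Schultze and Grubmüller (2021) for time-lagged components. High-dimensional null theory for lagged covariance matrices has concentrated on eigenvalues (Jin et al., 2014; Li et al., 2017; Tolkowsky et al., 2026).

Free probability describes eigenvectors after averaging over many of them (Biane, 1998). For individual eigenvectors in other random matrix models, Gaussian limits of finitely many coordinates are given by Bourgade and Yau (2017), Benigni (2020) and He et al. (2025). Closest in method are Fyodorov et al. (2026) and Osman (2026), who use exact eigenvector densities for matrices with an additive Gaussian part. We also start from an exact density. We use it to approximate all $n$ coordinates of any one factor jointly, in total variation. To our knowledge, the law of a MAF path in high dimensions has not been determined before.

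### 1.2 An Illustration

Let $p/n\to c\in(0,1)$ and put

$$z=\sqrt{\frac{c}{2-c}},\qquad R=\sqrt{c(2-c)},\qquad K=\frac{(1+R)^2}{1-c}.\tag{1.1}$$

We shall see that the leading MAF of white noise converges to the Gaussian process

$$Y(t)=2z\,Y(t-1)-z^2\,Y(t-2)+\text{innovation}.\tag{1.2}$$

Its lag-one autocorrelation is $R$. A smooth trend fitted to the factor has $K$ times the variance that it would have for a single white noise series. Table 1 gives these limits. The first row has the proportions of the 21 tree ring series of length 150 analyzed by Haugen et al. (2015).

| $c$ | $2z$ | $-z^2$ | $R$ | $K$ |
|---|---|---|---|---|
| 0.14 | 0.549 | −0.075 | 0.510 | 2.65 |
| 0.50 | 1.155 | −0.333 | 0.866 | 6.96 |
| 0.90 | 1.809 | −0.818 | 0.995 | 39.8 |

*Table 1: Limiting parameters of the leading MAF of white noise.*

### 1.3 Summary of results

In Section 2 we derive the exact law of each factor. Theorem 1 shows that all factors simultaneously have the partial autocorrelations of an AR(2) process. Theorem 2, our main result, shows that a factor is close in total variation to white noise conditioned on its first two autocorrelations.

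Section 3 describes the resulting trends and cycles. Section 4 adds a weak smooth signal and obtains the limiting power of the two tests. Section 5 discusses the scope of the results. The longer proofs are in the Supplemental section.

## 2 The pure-noise model

### 2.1 Preliminaries

Consider the model

$$Z(t)=f(t)\,b+\varepsilon(t),\qquad \varepsilon(t)\ \text{iid } N(0,\Sigma),\tag{2.1}$$

where $\Sigma$ is any positive definite matrix and $f$ has mean zero and mean square one. Until Section 4 we take $b=0$. Throughout, $1\le p\le(1-\delta)n$ for a fixed $\delta>0$, and $n$ is large.

Identify the space of centered series with $\mathbb R^N$, $N=n-1$. Define a symmetric matrix $A$ on this space by

$$x'Ax=|x|^2-\tfrac12\sum_{t<n}\big(\Delta x(t)-\overline{\Delta x}\big)^2 .$$

For a unit vector, $\lambda(x)=x'Ax$ is the autocorrelation in the differenced form used in Algorithm 1 of Haugen et al. (2015). Omitting the mean $\overline{\Delta x}$ gives the operator $(A_0x)(t)=\{x(t-1)+x(t+1)\}/2$, with $x$ reflected at the ends. Its eigenvalues are $\cos(\pi i/n)$, $i=1,\dots,N$, and $\|A-A_0\|=1/(n-1)$.

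The *Ritz pairs* of $A$ on a subspace $V$ are the eigenpairs of the compression $P_VA|_V$, where $P_V$ is the orthogonal projection. Let $V$ be the span of the $p$ centered series, with Ritz values $\lambda_1\ge\dots\ge\lambda_p$ and unit Ritz vectors $x_1,\dots,x_p$. The MAFs are $Y_j=\sqrt n\,x_j$, and we give each an independent random sign. When $b=0$, the subspace $V$ is uniformly distributed, whatever $\Sigma$ is.

Call a symmetric $N\times N$ matrix *regular* if its eigenvalues $a_1\ge\dots\ge a_N$ lie in $[-1,1]$ and satisfy $|a_i-\cos(\pi i/N)|\le C_0/N$. Our $A$ is regular. By interlacing, so is any compression of a regular matrix to a subspace of bounded codimension. Statements that do not refer to time points will be proved for every regular $A$, with $n=N+1$. The letter $C$ denotes a constant that depends only on $\delta$ and $C_0$ and may change from line to line.

Let $T_h$ be the Chebyshev polynomials. Since $(T_h(A_0)x)(t)=\{x(t-h)+x(t+h)\}/2$, for fixed $h$ and unit $x$ we have

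$$\rho_h(x):=x'T_h(A)x=\sum_{t\le n-h}x(t)x(t+h)+O\big(n^{-1}+\max_t x(t)^2\big).\tag{2.2}$$

Define the second partial autocorrelation $\alpha(x)=(\rho_2-\lambda^2)/(1-\lambda^2)$ and the residual $r(x)=Ax-\lambda(x)x$. Then

$$|r(x)|^2=\tfrac12(1-\lambda^2)(1+\alpha),\qquad 1-|Ax|^2=\tfrac12(1-\lambda^2)(1-\alpha).\tag{2.3}$$

The stationary Gaussian process with unit variance and partial autocorrelations $(\lambda,\alpha,0,0,\dots)$ is

$$X(t)=\lambda(1-\alpha)X(t-1)+\alpha X(t-2)+\text{innovation},\tag{2.4}$$

with innovation variance $(1-\lambda^2)(1-\alpha^2)$. Let $\omega$ be the arcsine law on $[-1,1]$. The autocorrelations of (2.4) are $\int T_h\,g_{\lambda,\alpha}\,d\omega$, where

$$g_{\lambda,\alpha}(a)=\frac{(1-\lambda^2)(1-\alpha^2)}{(1-\alpha)^2(a-\lambda)^2+(1+\alpha)^2(1-a^2)}$$

is the spectral density as a function of the cosine of the frequency. Finally, put

$$k=p-1,\qquad \zeta=\frac{p}{2n-p},\qquad g_\lambda=g_{\lambda,-\zeta}.$$

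### 2.2 The exact law of a factor

Let $\sigma$ be the uniform law on the unit sphere. For $\theta_1\ge\dots\ge\theta_k$, with $\theta_0=\infty$ and $\theta_p=-\infty$, write

$$\Psi_j(\lambda,\theta)=\mathbf 1\{\theta_{j-1}>\lambda>\theta_j\}\prod_{l=1}^k|\theta_l-\lambda| .$$

The following is a formula of Kac–Rice type.

**Proposition 1.** *The joint law of $x_j$ and $W_j=V\cap x_j^\perp$ is*

$$C_{N,p}\,|r(x)|^{-k}\,\Psi_j(\lambda(x),\theta)\,\sigma(dx)\,dW .$$

*Here $dW$ is the uniform law on the $k$-dimensional subspaces of $\{x,Ax\}^\perp$, $\theta$ lists the Ritz values of $A$ on $W$, and $C_{N,p}$ depends only on $N$ and $p$.*

*Proof.* The case $p=1$ is immediate. Otherwise draw $x$ from $\sigma$ and a uniform $k$-dimensional subspace $W\subset x^\perp$. Let $F(x,W)$ be continuous, with compact support in the set where $r(x)\ne0$ and every $\theta_l\neq\lambda(x)$. We compute

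$$\lim_{\epsilon\to0}\epsilon^{-k}E\big[F(x,W)\,\mathbf 1\{|P_Wr(x)|<\epsilon\}\big]$$

in two ways.

Given $x$, the ratio $|P_Wr|^2/|r|^2$ is Beta$(k/2,(N-1-k)/2)$. The event therefore has probability asymptotic to a constant times $(\epsilon/|r|)^k$. By rotation invariance, the law of $W$ given the event tends to $dW$. Thus the limit is a constant times $\iint F\,|r|^{-k}\,dW\,d\sigma$.

The span $V$ of $x$ and $W$ is uniform, and given $V$, the vector $x$ is uniform on its unit sphere. On that sphere, $P_Wr(x)=P_VAx-\lambda(x)x$ is a tangent vector field with zeros $\pm x_j$. Its derivative at $\pm x_j$ is the compression of $A-\lambda_j$ to $W_j$. Thus the limit is also a constant times

$$E\sum_j F(x_j,W_j)\prod_{l\ne j}|\lambda_l-\lambda_j|^{-1}.$$

Dominated convergence applies here. On the support of $F$ the numbers $|\theta_l-\lambda(x)|$ are bounded below, so the event forces $x$ to lie within $O(\epsilon)$ of some $\pm x_j$, uniformly in $V$.

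Almost surely the $\lambda_j$ are distinct and $r(x_j)\ne0$ (Lemma 2 in Appendix A). The two limits therefore identify the sum over $j$ of the laws of $(x_j,W_j)$. The $j$th law is the part on which exactly $j-1$ of the $\theta_l$ exceed $\lambda(x)$. ∎

*Remark.* By (2.3), the weight $|r(x)|^{-k}$ involves only the first two autocorrelations. Under $\sigma$, the density of $\alpha$ is roughly proportional to $(1-\alpha^2)^{n/2}$ (Daniels, 1956). The weight changes this to roughly $(1+\alpha)^{(n-p)/2}(1-\alpha)^{n/2}$, which peaks at $-\zeta$. The main work is to show that, given $\lambda$, the factor $\Psi_j$ has a negligible effect on $x$.

### 2.3 Autoregressive structure

**Theorem 1.** *(a) Fix an orthonormal eigenbasis of $A$, a matrix $J$ that is diagonal in this basis with $\|J\|\le1$, a vector $u$ with $|u|\le 1$, and $0<\epsilon\le1$. With probability at least $1-N^Ce^{-N\epsilon^2/C}$,*

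$$\Big|x_j'Jx_j-\frac1N\operatorname{tr}J g_{\lambda_j}(A)\Big|\le\epsilon\quad\text{and}\quad|u'x_j|\le\epsilon\qquad\text{for all }j\le p.\tag{2.5}$$

*(b) For fixed $h$, the first $h$ sample partial autocorrelations of $Y_j$ equal*

$$\Big(\lambda_j,\ -\frac{p}{2n-p},\ 0,\dots,0\Big)+O_P\Big(\sqrt{\frac{\log n}{n}}\Big),$$

*simultaneously for all $j\le p$.*

*Proof.* See Appendix B. ∎

Let $U_{\lambda,\alpha}$ be the law $\sigma$ conditioned on $\lambda(x)=\lambda$ and $\alpha(x)=\alpha$, defined arbitrarily for unattainable values. It is the law of standardized white noise with its first two autocorrelations prescribed.

**Theorem 2.** *Fix any $j\le p$. Draw $\lambda$ from the law of $\lambda_j$. Independently draw $\alpha$ with*

$$\frac{1+\alpha}2\sim\mathrm{Beta}\Big(\frac{n-p}2,\frac n2\Big),\tag{2.6}$$

*and then draw $x^*$ from $U_{\lambda,\alpha}$. Uniformly in $j$ and $p$,*

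$$d_{TV}(x_j,x^*)\le Cn^{-1/C}.$$

*Moreover, $E(u'x_j)^2\le C|u|^2/n$ for every fixed vector $u$.*

*Proof.* See Appendix B. ∎

Thus no statistic of a single factor can asymptotically distinguish it from conditioned white noise. The second partial autocorrelation is asymptotically independent of $\lambda_j$, and asymptotically normal with mean $-\zeta$ and variance $(1-\zeta^2)(1+\zeta)/n$. This law is the same for the leading factor as for every other.

## 3 Illustrations: spurious trends and cycles

Let $p/n\to c\in(0,1)$, and recall (1.1). We first locate the $\lambda_j$, using standard results.

**Lemma 1.** *In probability, $\lambda_1\to R$, $\lambda_p\to-R$, and the empirical law of the $\lambda_j$ tends to the Kesten–McKay law*

$$\nu(d\lambda)=\frac{\sqrt{R^2-\lambda^2}}{\pi c(1-\lambda^2)}\,d\lambda,\qquad |\lambda|\le R .$$

*Moreover, $m:=\int(R-\lambda)^{-1}\nu(d\lambda)=R/\{c(1-c)\}$.*

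*Proof.* By asymptotic freeness (Collins and Śniady, 2006) and the compression theorem of Nica and Speicher (1996), the limit is the free convolution power $\omega^{\boxplus1/c}$, dilated by $c$. Since $\omega$ is the free convolution square of the uniform law on $\{\pm\frac12\}$, the limit has Stieltjes transform

$$\frac{(1-c)w-\sqrt{w^2-R^2}}{c(1-w^2)}.$$

This gives $\nu$ and $m$.

For $R<\lambda<1$, the set $\{|x|=1,\ x'Ax\ge\lambda\}$ lies in the ellipsoid $x'(I-\lambda A)x\le1-\lambda^2$. Its squared Gaussian width is therefore at most

$$(1-\lambda^2)\operatorname{tr}(I-\lambda A)^{-1}\sim N\sqrt{1-\lambda^2},$$

and $\sqrt{1-\lambda^2}<1-c$. By Gordon (1988), a uniform subspace misses a closed subset of the sphere with probability tending to one if the square root of its codimension exceeds the width by a diverging amount. Hence $\lambda_1\to R$. Apply the same argument to $-A$ for $\lambda_p$. ∎

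**Corollary 1.** *Let $j/p\to q\in[0,1]$, and define $\lambda\in[-R,R]$ by $\nu[\lambda,R]=q$. If $t_n\to\infty$ and $n-t_n\to\infty$, then $Y_j(t_n+\cdot)$ converges in finite-dimensional distributions to the stationary Gaussian process of unit variance with*

$$Y(t)=2z\cos\vartheta\;Y(t-1)-z^2\,Y(t-2)+\text{innovation},\qquad\cos\vartheta=\lambda/R .$$

*Proof.* Lemma 1 gives $\lambda_j\to\lambda$. By Theorem 2 and Lemma 3(c), for any bounded sequence of vectors $u$,

$$E\exp(\mathrm i\sqrt n\,u'x_j)-\exp\{-\tfrac12u'g_\lambda(A)u\}\to0.\tag{3.1}$$

Take for $u$ a fixed combination of centered coordinate vectors near $t_n$. Approximating $g_\lambda$ uniformly by polynomials and replacing $A$ by $A_0$ shows that the limiting covariance at lag $h$ is $\int T_h\,g_{\lambda,-z^2}\,d\omega$. Now use (2.4) and $1+z^2=2z/R$. ∎

The characteristic roots are $ze^{\pm \mathrm i\vartheta}$. Each factor is therefore a randomly disturbed pendulum in the sense of Yule (1927), with period $2\pi/\vartheta$ and a damping factor $z$ common to all factors. The leading factor has a double root, which gives (1.2) and the autocorrelations

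$$z^h\{1+(1-c)h\},\qquad h\ge0 .$$

When $2/c$ is an integer, these are also the covariances of the edge Gaussian wave on the regular tree of degree $2/c$. That wave arises for eigenvectors of random regular graphs (Backhausz and Szegedy, 2019; He et al., 2025).

## 4 Hypothesis testing

We return to (2.1), with $p/n\to c\in(0,1)$. Let $f$ be obtained by centering and scaling $\varphi(t/n)$, for a nonconstant $\varphi\in C^2[0,1]$. The largest SNR of any combination of the series is $s=b'\Sigma^{-1}b$, which we hold fixed.

Let $Q$ be the least squares projection on the centered samples of $d$ fixed $C^2$ functions, linearly independent modulo constants. Polynomials and cubic regression splines are examples. With this smoother, the statistic of Haugen et al. (2015) is

$$\mathrm{SNR}_{\rm empir}=\frac{|QY_1|}{|Y_1-QY_1|}.$$

Let $\varrho=\lim|Qf|^2/n$ be the fraction of the signal that the smoother retains.

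**Theorem 3.** *Let $0\le s<z$, and put*

$$\Gamma=\frac{1+s/c}{(1-s/z)^2}.$$

*(a) With independent chi-squared variables,*

$$n\,\mathrm{SNR}_{\rm empir}^2\ \Rightarrow\ K\big[\{1+\varrho(\Gamma-1)\}\chi_1^2+\chi^2_{d-1}\big].$$

*In particular, the null limit is $K\chi^2_d$.*

*(b) $\sup_x|P_s(\lambda_1\le x)-P_0(\lambda_1\le x)|\to0$.*

*Proof.* See Appendix B. ∎

The null laws of both statistics are free of $\Sigma$, so exact critical values can be simulated. For $0<s<z$ and $\varrho>0$, the power of the autocorrelation test tends to its level. The limiting power of the empirical SNR test is strictly larger, and tends to one as $s\uparrow z$. For example, with $c=0.14$, $s=0.15$, $d=\varrho=1$ and level $0.05$, the limiting powers are $0.05$ and $0.54$. This is an asymptotic counterpart of the ordering that Haugen et al. (2015) found by simulation.

For covariance matrices, Bloemendal et al. (2016) established a similar bias of eigenvectors toward a subcritical spike. Onatski et al. (2013) obtained power against such spikes by using the whole spectrum.

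## 5 Discussion

Maximizing autocorrelation over many noise series produces a specific kind of time series: a second-order autoregression whose damping depends only on $p/n$. Damped oscillations in the later factors, or an inflated smooth component in the first, are therefore expected without any signal. Theorem 2 supplies a reference distribution for any feature of a factor's path, given its autocorrelation.

The proofs use Gaussian, serially independent noise, which is the null hypothesis of Haugen et al. (2015). They do not cover autocorrelated noise or $p/n\to1$. Theorem 2 treats one factor at a time. Theorem 3 compares two given statistics, using a projection smoother and exact critical values, and does not assert that either test is optimal.

# Supplemental section

## A Three auxiliary lemmas

In this appendix $A$ is regular and $V$ is uniform.

**Lemma 2.** *(a) There is $\kappa>0$, depending only on $\delta$ and $C_0$, such that with probability at least $1-Ce^{-N/C}$ every unit $x\in V$ has*

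$$(\lambda(x),\alpha(x))\in\mathcal K:=[-1+\kappa,1-\kappa]^2 .$$

*(b) Almost surely $V$ contains no eigenvector of $A$ and the $\lambda_j$ are distinct. Moreover,*

$$P(\lambda_j-\lambda_{j+1}\le t)\le CNt+Ce^{-N/C}.$$

*Proof.* (a) In an eigenbasis of $A$, write $V$ as the range of a standard Gaussian $N\times p$ matrix $G$. Cut $[-1,1]$ into equal intervals of a fixed length, so short that any three contain at most $\delta N/2$ eigenvalues. Use the Gaussian singular value bounds (Davidson and Szarek, 2001). With probability at least $1-Ce^{-N/C}$, we have $\|G\|\le3\sqrt N$, and deleting the rows belonging to any three intervals leaves a smallest singular value of at least $\sqrt N/C$.

Every unit $x\in V$ then has squared mass at least $1/C$ outside any three intervals. Taking the intervals around $\lambda(x)$ gives $|r(x)|^2\ge1/C$. Taking the two end intervals gives $1-|Ax|^2\ge1/C$. Now use (2.3).

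(b) Each eigenspace of $A$ has dimension at most $N-p$, so it almost surely meets $V$ only at zero. For the gaps we adapt the argument of Nguyen et al. (2017). Choose a uniform unit vector $v\in V$, and let $(\theta_j,y_j)$ be the Ritz pairs on $W=V\cap v^\perp$. Since $r(y_j)\perp W$, computing $y_j'Ax_j$ in two ways gives

$$(\lambda_j-\theta_j)\,y_j'x_j=(r(y_j)'v)(v'x_j).$$

By interlacing, $\lambda_j-\lambda_{j+1}\ge|r(y_j)'v|\,|v'x_j|$.

Given $V$, the vector $v$ is uniform in $V$. Given $W$, it is uniform in $W^\perp$. Hence both factors are almost surely nonzero. Also $P(|v'x_j|\ge N^{-1/2}/C\mid V)\ge\frac12$, so

$$P(\lambda_j-\lambda_{j+1}\le t)\le2P\big(|r(y_j)'v|\le C\sqrt N\,t\big).$$

Part (a), applied to $W$, gives $|r(y_j)|\ge1/C$ outside probability $Ce^{-N/C}$. A coordinate of a uniform unit vector in $W^\perp$ has density at most $C\sqrt N$. The bound follows. ∎

We decrease $\kappa$, if necessary, so that $\zeta\le1-2\kappa$.

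**Lemma 3.** *The following hold uniformly for almost every $(\lambda,\alpha)\in\mathcal K$, with $g=g_{\lambda,\alpha}$.*

*(a) Under $\sigma$, the pair $(\lambda(x),\alpha(x))$ has density*

$$\{1+O(N^{-1/2})\}\,N\,h_A(\lambda,\alpha)\,\{(1-\lambda^2)(1-\alpha^2)\}^{N/2},$$

*where $\log h_A$ is bounded by $C$ and is $C$-Lipschitz.*

*(b) For $J,u,\epsilon$ as in Theorem 1,*

$$U_{\lambda,\alpha}\big(|x'Jx-N^{-1}\operatorname{tr}Jg(A)|>\epsilon\ \text{ or }\ |u'x|>\epsilon\big)\le Ce^{-N\epsilon^2/C}.$$

*(c) For bounded $u$, $\int\exp(\mathrm i\sqrt N u'x)\,U_{\lambda,\alpha}(dx)-\exp\{-\frac12u'g(A)u\}\to0$.*

*Proof.* Work in the eigenbasis. Let $X_i\sim N(0,g_i)$ be independent, with $g_i=g(a_i)\in[1/C,C]$. Put

$$v(a)=(1,a,a^2)',\qquad S=\sum_iX_i^2\,v(a_i),\qquad S_0=N\int v\,g\,d\omega .$$

The equation $S=S_0$ says that $x=X/\sqrt N$ is a unit vector with the prescribed $\lambda$ and $\alpha$. Since $1/g$ is a quadratic polynomial, $\sum X_i^2/g_i$ is a linear function of $S$, equal to $N$ at $S_0$. Hence $X/\sqrt N$ given $S=S_0$ has law $U_{\lambda,\alpha}$.

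Regularity gives $ES=S_0+O(1)$ and $\operatorname{Cov}S=N\Omega+O(1)$, where $\Omega=2\int vv'g^2\,d\omega$ is positive definite. For each $t\in\mathbb R^3$, we have $|t'v(a)|\ge|t|/C$ on some subinterval of $[-1,1]$ of length $1/C$. The characteristic function $\phi$ of $S$ therefore satisfies

$$|\phi(t)|=\prod_i\{1+4g_i^2(t'v(a_i))^2\}^{-1/4}\le(1+|t|^2/C)^{-N/C}.\tag{A.1}$$

For $|w|\le N^{1/10}$, the log characteristic function of $(S-S_0)/\sqrt N$ at $w$ is $-\frac12w'\Omega w+O((|w|+|w|^3)/\sqrt N)$. Fourier inversion, with (A.1) for larger $w$, shows that the density of $S$ at $S_0$ is

$$\{1+O(N^{-1/2})\}(2\pi N)^{-3/2}(\det\Omega)^{-1/2}.\tag{A.2}$$

(a) On $\{S=S_0\}$, the standard Gaussian density is $\prod g_i^{1/2}$ times the density of $X$. For a standard Gaussian vector, the density of $S$ at $S_0$ is thus (A.2) times $\prod g_i^{1/2}$. Since length and direction are independent, it also equals the product of three terms: the $\chi^2_N$ density at $N$, the Jacobian $2/\{N^2(1-\lambda^2)\}$, and the required density.

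By regularity, $\sum\log g_i-N\int\log g\,d\omega$ and its derivatives in $(\lambda,\alpha)$ are bounded. Kolmogorov's formula for the innovation variance gives $\int\log g\,d\omega=\log\{(1-\lambda^2)(1-\alpha^2)\}$. This proves (a).

(b) The bound (A.1) also holds for the part of $S$ with odd indices, so that part has density at most $CN^{-3/2}$. By (A.2), the conditional law of the even coordinates has density at most $C$ relative to their unconditional law. The same holds for the odd coordinates. Apply Bernstein's inequality and the Gaussian tail bound to each half.

(c) We use the inversion formula of Bartlett (1938). We have

$$Ee^{\mathrm iu'X+\mathrm it'S}=\phi(t)\exp\Big\{-\frac12\sum_i\frac{u_i^2g_i}{1-2\mathrm ig_i\,t'v(a_i)}\Big\}.$$

The exponential has modulus at most one, and equals $\exp\{-\frac12u'g(A)u\}+o(1)$ for $|t|\le N^{-2/5}$. Invert in $t$ at $S_0$, use (A.1), and divide by (A.2). ∎

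For $r(x)\neq0$, let $A_x$ be the compression of $A$ to $\{x,Ax\}^\perp$. In the notation of Proposition 1, put

$$D(x)=\int\prod_l|\theta_l-\lambda(x)|\,dW .$$

**Lemma 4.** *(a) If $\lambda(x)=\lambda(\tilde x)$, then $D(x)\le N^CD(\tilde x)$.*

*(b) $\big\{\int\prod_l|\theta_l-\lambda(x)|^2\,dW\big\}^{1/2}\le\exp(CN^{4/5}\log N)\,D(x)$.*

*Proof.* We may assume $k\ge1$. Write $\lambda=\lambda(x)$. Let $G$ be standard Gaussian of size $N\times k$. For symmetric $B$, put $H=G'BG$ and $\Phi_k(B)=E|\det H|$, with $\Phi_0=1$.

Let $P_x$ project on $\{x,Ax\}^\perp$, and put $B_x=P_x(A-\lambda)P_x$. The range of $P_xG$ is uniform and independent of $G'P_xG$. Hence $\Phi_k(B_x)$ is $D(x)$ times a constant depending only on $N$ and $k$. Note that $B_x-(A-\lambda)$ has rank at most four and norm at most four.

Suppose that $B-(A-\lambda)$ has rank at most four. By regularity, the $k$th largest singular value of $B$ is at least $1/C$. Write $G=[G_1,\gamma]$ and $H_1=G_1'BG_1$. Then

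$$\det H=\det H_1\cdot\gamma'M\gamma,\qquad M=B-BG_1H_1^{-1}G_1'B .$$

Since $M-B$ has rank less than $k$, we have $\|M\|\ge1/C$. Diagonalize $M$ and condition on all coordinates of $\gamma$ but one to obtain

$$P(|\gamma'M\gamma|\le t\mid G_1)\le C\sqrt t.\tag{A.3}$$

In particular, $\Phi_{k-1}(B)\le C\Phi_k(B)$.

(a) For a unit vector $u$, put $y=G'u$. Then

$$\det G'(B+\beta uu')G=\det H+\beta\,y'(\operatorname{adj}H)y .$$

Use an orthonormal basis containing $u$, so that $y'$ is a row of $G$. With the other entries of $G$ fixed, each entry of $\operatorname{adj}H$ is a polynomial of degree at most two in $y_l$. Equivalence of norms on such polynomials gives

$$E\,y_l^2|(\operatorname{adj}H)_{ll'}|\le C\,E|(\operatorname{adj}H)_{ll'}| .$$

By orthogonal invariance, $E|w'(\operatorname{adj}H)w|=\Phi_{k-1}(B)$ for every unit $w$. By polarization, $E|(\operatorname{adj}H)_{ll'}|\le\Phi_{k-1}(B)$. Using $2|y_ly_{l'}|\le y_l^2+y_{l'}^2$, we conclude that

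$$\Phi_k(B+\beta uu')\le(1+C|\beta|k^2)\,\Phi_k(B).$$

Pass from $B_{\tilde x}$ to $A-\lambda$ and then to $B_x$ in at most eight such steps.

(b) We regularize the logarithm, as in Ben Arous et al. (2022). Put $\eta=N^{-2/5}$ and $L=\sum_l\log\max(|\theta_l-\lambda|,\eta)$, and let $L_0$ be a median of $L$. Realize $W$ as the span of $k$ columns of a uniform element of $SO(N-2)$. By the Hoffman–Wielandt inequality, $L$ is $C\sqrt N/\eta$-Lipschitz in the Hilbert–Schmidt metric. A 1-Lipschitz function on this group has tails at most $Ce^{-Nt^2/C}$ about its median (Meckes, 2019, Chapter 5). Hence the left side of (b) is at most

$$(Ee^{2L})^{1/2}\le\exp(L_0+CN^{4/5}).$$

It remains to bound $D(x)$ below. Apply Lemma 2(b) to $A_x$ and use Markov's inequality. With probability at least $0.9$, at most $CN\sqrt\eta$ gaps between consecutive $\theta_l$ are shorter than $\sqrt\eta/N$. On this event at most $CN\sqrt\eta=CN^{4/5}$ of the $\theta_l$ lie within $\eta$ of $\lambda$.

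Next take $B=B_x$. Since $(H^{-1})_{kk}=1/\gamma'M\gamma$, (A.3) and invariance give $P(|w'H^{-1}w|>N^6)\le CN^{-3}$ for each unit $w$. Polarization and a union bound give $\|H^{-1}\|\le N^7$ with probability $1-O(1/N)$. So, with probability tending to one,

$$\max_l|\theta_l-\lambda|^{-1}\le\|G\|^2\|H^{-1}\|\le N^9 .$$

With probability at least $1/4$, both events hold and $L\ge L_0$. Then $\sum\log|\theta_l-\lambda|\ge L_0-CN^{4/5}\log N$, which proves (b). ∎

## B Proofs

Let $\mathcal X=\{x:(\lambda(x),\alpha(x))\in\mathcal K\}$. By (2.3), on $\mathcal X$ we can write

$$C_{N,p}|r(x)|^{-k}\sigma(dx)=\int\Pi_\lambda(dx)\,\varpi(\lambda)\,d\lambda\tag{B.1}$$

for a weight $\varpi$ and probability measures $\Pi_\lambda$. Under $\Pi_\lambda$, one first draws $\alpha\in[-1+\kappa,1-\kappa]$ with density proportional to $(1+\alpha)^{-k/2}$ times the density in Lemma 3(a). One then draws $x$ from $U_{\lambda,\alpha}$.

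Relative to the law (2.6), this density of $\alpha$ is proportional to

$$\{1+O(N^{-1/2})\}\,h_A(\lambda,\alpha)(1+\alpha)(1-\alpha)^{1/2}.$$

The law (2.6) has mean $-\zeta$. Its log density has second derivative at most $-N/C$, so its tails about the mean are at most $2e^{-N\epsilon^2/C}$. Two facts follow, uniformly in $|\lambda|\le1-\kappa$.

**(F1)** The law of $\alpha$ under $\Pi_\lambda$ is within $CN^{-1/2}$ of (2.6) in total variation.

**(F2)** Under $\Pi_\lambda$, the inequalities in (2.5), with $(\lambda,x)$ in place of $(\lambda_j,x_j)$, fail with probability at most $Ce^{-N\epsilon^2/C}$.

For (F2) we also use Lemma 3(b) and the Lipschitz dependence of $g_{\lambda,\alpha}$ on $\alpha$.

### Proof of Theorem 1

By Proposition 1, the sum of the laws of the $x_j$ is $C_{N,p}|r(x)|^{-k}D(x)\sigma(dx)$, a measure of mass $p$. By Lemma 4(a), $D(x)\le N^C\int D\,d\Pi_\lambda$ whenever $\lambda(x)=\lambda$. Thus (B.1) and (F2) bound the expected number of $x_j\in\mathcal X$ that violate (2.5) by

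$$N^Ce^{-N\epsilon^2/C}\iint D\,d\Pi_\lambda\,\varpi(\lambda)\,d\lambda\le p\,N^Ce^{-N\epsilon^2/C}.$$

Lemma 2(a) covers the factors outside $\mathcal X$. This proves (a).

For (b), take $\epsilon$ to be a large multiple of $\sqrt{\log n/n}$. Apply (a) with $J=T_1(A),\dots,T_h(A)$ and with each centered coordinate vector as $u$. Regularity gives $N^{-1}\operatorname{tr}T_l(A)g_\lambda(A)=\int T_l\,g_\lambda\,d\omega+O(1/N)$. By (2.2), the sample autocorrelations of every $Y_j$ are within $O(\epsilon)$ of those of (2.4) with parameters $(\lambda_j,-\zeta)$. Near these values, partial autocorrelations are smooth functions of autocorrelations, uniformly on $\mathcal K$. ∎

### Proof of Theorem 2

We replace $x_j$ by a fresh draw from $\Pi_{\lambda_j}$ and show that the other Ritz values move too little to change $\Psi_j$. For $p=1$ we have $\Psi_1=1$, and Steps 1–3 below are not needed.

For $x\in\mathcal X$, let $\mu(x)$ list the ordered eigenvalues of $A_x$. For a $k$-dimensional $W\subset\mathbb R^{N-2}$, let $\theta(x,W)$ list the Ritz values of $\operatorname{diag}\mu(x)$ on $W$. Define

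$$\mathbb M=\varpi(\lambda)\,d\lambda\;\Pi_\lambda(dx)\,\Pi_\lambda(d\tilde x)\,dW,$$

$$\mathbb P=\Psi_j(\lambda,\theta(x,W))\,\mathbb M,\qquad\tilde{\mathbb P}=\Psi_j(\lambda,\theta(\tilde x,W))\,\mathbb M .$$

By Proposition 1, $\mathbb P$ and $\tilde{\mathbb P}$ both have mass $P(x_j\in\mathcal X)\ge1-Ce^{-N/C}$. Under $\mathbb P$, the pair $(x,\theta(x,W))$ is distributed as $x_j$ and the other Ritz values of $V$, restricted to $\{x_j\in\mathcal X\}$. Under $\tilde{\mathbb P}$, the variable $\lambda$ has the same law as under $\mathbb P$, and $x$ given $\lambda$ has law $\Pi_\lambda$.

Call a set *negligible* if its $\mathbb P$-measure is at most $CN^{-1/C}$. We shall prove that, outside a negligible set,

$$\frac{\Psi_j(\lambda,\theta(\tilde x,W))}{\Psi_j(\lambda,\theta(x,W))}=1+O(N^{-1/C}).\tag{B.2}$$

The measure $\min(\mathbb P,\tilde{\mathbb P})$ then has mass $1-O(N^{-1/C})$. Comparing the laws of $x$ and using (F1) gives the total variation bound.

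**Step 1: Interpolation.** Put $d=\mu(\tilde x)-\mu(x)$ and $\mu^\tau=\mu(x)+\tau d$ for $0\le\tau\le1$. By interlacing, $|d_i|\le a_i-a_{i+2}\le C/N$, and $\operatorname{diag}\mu^\tau$ is regular. Its Ritz values on $W$ are $C/N$-Lipschitz in $\tau$. A simple Ritz value with unit vector $y$ has derivative $\sum_id_iy_i^2$.

Fix a small $\kappa'>0$. Call $\tau$ *bad* if the Ritz values are not distinct, or if some Ritz pair $(\theta,y)$ has $|\theta|>1-\kappa'$ or

$$\Big|\sum_id_iy_i^2-\frac1N\sum_id_i\,g_\theta(\mu_i^\tau)\Big|>N^{-21/20}.$$

Fix $x,\tilde x,\tau$. Apply Lemma 2 and Theorem 1(a) to $\operatorname{diag}\mu^\tau$, with $J=(N/C)\operatorname{diag}d$. The change of dimensions alters $\zeta$ by only $O(1/N)$. We find that $\tau$ is bad with $dW$-probability at most $\exp(-N^{9/10}/C)$. By the Cauchy–Schwarz inequality and Lemma 4(b),

$$\int\Psi_j(\lambda,\theta(x,W))\,\mathbf 1\{\tau\text{ bad}\}\,dW\le\exp(-N^{9/10}/C)\,D(x).$$

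Since $\int D(x)\,d\mathbb M\le p$, Fubini's theorem and Markov's inequality show that, outside a negligible set, the bad $\tau$ have Lebesgue measure at most $1/N$. Integrating the derivatives gives

$$\max_l|\theta_l(\tilde x,W)-\theta_l(x,W)|\le CN^{-21/20}+\frac1N\sup_{\tau,\,|\theta|\le1-\kappa'}\Big|\sum_id_i\,g_\theta(\mu_i^\tau)\Big|.\tag{B.3}$$

**Step 2: Cancellation.** The functions $g_\theta$ in (B.3) are analytic and uniformly bounded in a fixed complex neighborhood of $[-1,1]$. Truncating their Chebyshev series gives polynomials of degree less than $L$, with coefficients at most $C^L$ and uniform error at most $Ce^{-L/C}$. Also $\sum|d_i|\le C$, and for $1\le l\le L$,

$$\sum_id_i(\mu_i^\tau)^{l-1}=\frac{\operatorname{tr}A_{\tilde x}^l-\operatorname{tr}A_x^l}{l}+O(l/N).$$

With $u=r(x)/|r(x)|$, we have $\operatorname{tr}A_x^l=\operatorname{tr}\{(I-xx'-uu')A\}^l$. Expanding gives $\operatorname{tr}A^l$ and fewer than $3^l$ further terms. Each is, up to sign, a product of at most $l$ numbers $v'A^hw$ with $v,w\in\{x,u\}$ and $h\le l$. These numbers are bounded by one. They are $C$-Lipschitz functions of the moments $x'A^hx$, $h\le l+2$, because $|r(x)|\ge1/C$ on $\mathcal X$.

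Take $L\le\log N$. Apply Theorem 1(a) to $x$ and (F2) to $\tilde x$. Since the two vectors share the same $\lambda$, their moments of order at most $L+2$ agree within $N^{-1/4}$ outside a negligible set. The supremum in (B.3) is then at most $Ce^{-L/C}+C^LN^{-1/4}$. Choosing $L$ to be a small multiple of $\log N$ gives, for some fixed $\eta>0$,

$$\max_l|\theta_l(\tilde x,W)-\theta_l(x,W)|\le CN^{-1-2\eta}.\tag{B.4}$$

**Step 3: Spacing.** Put $\Delta_i=\lambda_i-\lambda_{i+1}$. By Lemma 2(b), all $\Delta_i\ge N^{-3}$ outside probability $C/N$, and

$$E\big[\Delta_i^{-1}\mathbf 1\{\Delta_i\ge N^{-3}\}\big]\le CN\log N .$$

The inequality between harmonic and arithmetic means gives

$$\frac1{\lambda_j-\lambda_{j+l}}\le \frac1{l^2}\sum_{i=0}^{l-1}\frac1{\Delta_{j+i}},$$

and similarly on the other side of $j$. Sum over $l$ and apply Markov's inequality. Outside a negligible set,

$$\sum_l|\theta_l(x,W)-\lambda|^{-1}\le N^{1+\eta}.$$

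Together with (B.4), this shows that no $\theta_l$ crosses $\lambda$ when $x$ is replaced by $\tilde x$. It also shows that $\prod|\theta_l-\lambda|$ changes by a factor $1+O(N^{-\eta})$. This proves (B.2).

**Step 4: The second moment.** Let $|u|=1$. By (F2), $N(u'x)^2$ has mean at most $C$ under each $\Pi_\lambda$. Truncate it at $C_1\log N$. The total variation bound between $\mathbb P$ and $\tilde{\mathbb P}$ shows that the truncated variable also has bounded mean for $x=x_j$. For large $C_1$, Theorem 1(a) bounds the mean of the remainder by one. ∎

### Proof of Theorem 3

Now $p/N\to c\in(0,1)$. We need two further lemmas, both for a general regular $A$.

**Lemma 5.** *Let $V$ be uniform, and put $q_l=1/\{p(\lambda_1-\lambda_l)\}$ for $l\ge2$. Then $\sum_lq_l\to m$ and $q_2\to0$ in probability.*

*Proof.* Let $O_t$ be the rotation through angle $t$ in a fixed plane. By invariance, the quotient

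$$t^{-2}\{\lambda_1(O_tV)+\lambda_1(O_{-t}V)-2\lambda_1(V)\}$$

has mean zero. It is at least $-C$, because $\lambda_1(O_tV)\ge\lambda(O_tx_1)$ with equality at $t=0$. By Fatou's lemma, the second derivative at zero has nonpositive mean.

Sum these second derivatives over all coordinate planes. The sum is the trace of a Hessian, so it does not depend on the orthonormal basis. We evaluate it using $x_1,\dots,x_p$ and a basis of vectors $v\in V^\perp$. Write $r_l=r(x_l)\in V^\perp$. By second-order perturbation theory, the coefficient of $t^2$ for the plane $(x_1,v)$ is

$$v'Av-\lambda_1+\sum_{l\ge2}\frac{(v'r_l)^2}{\lambda_1-\lambda_l}.$$

For the plane $(x_l,v)$ with $l\ge2$, it is $(v'r_1)^2/(\lambda_1-\lambda_l)$. Rotations in the other planes preserve $V$. Summing and using Lemma 1,

$$E\sum_{l\ge2}(|r_1|^2+|r_l|^2)\,q_l\le\frac{N-p}{p}\Big(E\lambda_1-\frac{\operatorname{tr}A}N\Big)\to\frac{(1-c)R}{c}.\tag{B.5}$$

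Theorem 1(a), with $J=A^2$, gives $|r_l|^2=(1-\lambda_l^2)(1-c)/(2-c)+o_P(1)$ uniformly in $l$. In (B.5), replace $q_l$ by $q_l^\eta=\min\{q_l,1/(p\eta)\}$ for a fixed $\eta>0$. By Lemma 1 and bounded convergence, the resulting expectation has a limit. As $\eta\downarrow0$, that limit increases to

$$\frac{1-c}{2-c}\int\frac{2-R^2-\lambda^2}{R-\lambda}\,\nu(d\lambda)=\frac{1-c}{2-c}\{2(1-c)^2m+R\}=\frac{(1-c)R}{c}.$$

This equals the upper bound in (B.5). Since $|r_1|^2\ge1/C$ with probability tending to one, $\sum_l(q_l-q_l^\eta)$ tends to zero in probability as $N\to\infty$ and then $\eta\downarrow0$. In the same iterated limit, $\sum_lq_l^\eta\to m$ and $q_2^\eta\to0$. Both claims follow. ∎

Call a bounded sequence of vectors $u$ *smooth* if $|(A-I)u|=O(N^{-3/2})$. For the matrix of Section 2.1, centered samples of a $C^2$ function divided by $\sqrt n$ are smooth. Indeed, $(A_0-I)u$ has interior entries $O(n^{-5/2})$ and two end entries $O(n^{-3/2})$, while $|(A-A_0)u|\le|u(n)-u(1)|/(n-1)$.

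**Lemma 6.** *Let $e$ be a smooth unit vector and $0\le s<z$. Let $V$ be the range of $G+\sqrt{ns}\,ew'$, where $G$ is standard Gaussian of size $N\times p$ and $|w|=1$. Let $V_0$ be the projection of $V$ on $e^\perp$, with Ritz pairs $(\lambda_l^0,y_l)$. There are a constant $\beta_s>0$ and a standard normal variable $\gamma_1$, independent of $(V_0,y_1)$, such that*

$$p(\lambda_1-\lambda_1^0)=\beta_s\gamma_1^2+o_P(1).\tag{B.6}$$

*Moreover, for a suitable sign of $x_1$ and every smooth $u$,*

$$\sqrt N\,u'x_1=\sqrt N\,u'y_1+\sqrt{K\Gamma}\,(u'e)\,\gamma_1+o_P(1).\tag{B.7}$$

*Proof.* The subspace $V_0$ is uniform in $e^\perp$, so the preceding results apply to it. Write the projection of $G$ on $e^\perp$ as $YM$, where $Y=[y_1,\dots,y_p]$. The matrix $M$ is independent of $Y$, and its law is invariant under left orthogonal multiplication. Also, $M'M$ is Wishart with $N-1$ degrees of freedom. The vector $h=G'e+\sqrt{ns}\,w$ is independent of $(Y,M)$, and

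$$V=\{Ya+(\xi'a)e:\ a\in\mathbb R^p\},\qquad\xi=(M')^{-1}h .$$

Thus $\xi$ is spherically symmetric and independent of $Y$. Its squared length $h'(M'M)^{-1}h$ is distributed as $|h|^2/\chi^2_{N-p}$, and tends to $\rho=(c+s)/(1-c)$. We may therefore write

$$\xi=(1+o_P(1))\sqrt{\rho/p}\;\gamma,$$

with a scalar error factor and a standard Gaussian vector $\gamma$ independent of $Y$.

Let $q_l$ be as in Lemma 5, computed for $V_0$. These numbers decrease in $l$. Hence there is a deterministic $\epsilon_N\to0$ such that, with probability tending to one, $q_l\le\bar q_l:=\min\{\epsilon_N,2m/(l-1)\}$ for all $l$. Since $\sum\bar q_l^2\to0$, the moment bound in Theorem 2 gives, for bounded $u$,

$$\sum_{l\ge2}q_l^2\,\{1+\gamma_l^2+p(u'y_l)^2\}=o_P(1).\tag{B.8}$$

**The eigenvalue.** First replace $A$ by $\hat A=P_{e^\perp}AP_{e^\perp}+ee'$. Smoothness gives $\|A-\hat A\|=O(N^{-3/2})$. The Ritz equations for $\hat A$ on $V$ are

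$$(\lambda-\lambda_l^0)\,a_l=(1-\lambda)(\xi'a)\,\xi_l .\tag{B.9}$$

Almost surely, its Ritz values are therefore the roots of

$$(1-\lambda)\sum_l\frac{\xi_l^2}{\lambda-\lambda_l^0}=1.\tag{B.10}$$

Given $V_0$, the sum $\sum_{l\ge2}q_l\gamma_l^2$ has mean tending to $m$ and variance tending to zero. Put $\lambda=\lambda_1^0+t/p$. Since $q_2\to0$, the left side of (B.10) is

$$(1+o_P(1))(1-R)\rho\,\{\gamma_1^2/t+m+o_P(1)\},$$

uniformly for bounded $t\neq0$. Using $1-R^2=(1-c)^2$ and $c/R=z$, we find

$$\Delta:=1-(1-R)\rho m=\frac{1-s/z}{1+R}>0 .$$

The left side of (B.10) decreases on $(\lambda_1^0,1)$. The largest root therefore has

$$t=(1-R)\rho\gamma_1^2/\Delta+o_P(1).$$

For every fixed $T$, with probability tending to one there is no root with $-T\le t<0$. Hence $N$ times the gap between the two largest roots tends to infinity in probability.

Returning from $\hat A$ to $A$ thus changes the largest Ritz value by $O(N^{-3/2})$. By the Davis–Kahan bound, it changes the Ritz vector by $o_P(N^{-1/2})$. This proves (B.6) with $\beta_s=(1-R)\rho/\Delta$, and it suffices to prove (B.7) for $\hat A$.

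**The eigenvector.** Normalize $a_1=1$. The first equation in (B.9) gives

$$\sqrt N\,\xi'a=\sqrt{\rho/c}\;\gamma_1/\Delta+o_P(1)=\sqrt{K\Gamma}\,\gamma_1+o_P(1).$$

The other equations give $a_l=B_N\gamma_lq_l/(1+tq_l)$, with a common factor $B_N=O_P(1)$. By (B.8), the vector $Ya+(\xi'a)e$ has length $1+o_P(1)$. Moreover,

$$\sqrt p\sum_{l\ge2}a_l\,u'y_l=B_N\sum_{l\ge2}\gamma_lq_l\sqrt p\,u'y_l+O_P(1)\sum_{l\ge2}q_l^2\,|\gamma_l|\sqrt p\,|u'y_l| .$$

Given $Y$, the first sum on the right is centered Gaussian, with variance $o_P(1)$ by (B.8). The second sum is also $o_P(1)$ by (B.8). Since $\sqrt N\,u'y_1=O_P(1)$, this proves (B.7). ∎

We now complete the proof of Theorem 3. Multiplying the data matrix by $\Sigma^{-1/2}$ leaves $V$ unchanged and puts it in the form of Lemma 6, with $e=f/\sqrt n$.

(a) Let $u_1,\dots,u_d$ be a smooth orthonormal basis of the range of $Q$, obtained by Gram–Schmidt orthogonalization. Their projections on $e^\perp$ are smooth for the compression of $A$ to $e^\perp$. On smooth vectors, $g_R$ of this compression acts asymptotically as the scalar

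$$g_{R,-z^2}(1)=\frac{(1-c)(1+R)}{1-R}=K .$$

Put $v=\lim(u_i'e)_{i\le d}$, so that $|v|^2=\varrho$. By (3.1), applied to $V_0$, the vector $(\sqrt N\,u_i'y_1)_{i\le d}$ tends in law to $N(0,K(I-vv'))$. By (B.7),

$$(\sqrt N\,u_i'x_1)_{i\le d}\ \Rightarrow\ N\big(0,\,K\{I+(\Gamma-1)vv'\}\big).$$

Since $\mathrm{SNR}_{\rm empir}^2=|Qx_1|^2/(1-|Qx_1|^2)$, part (a) follows.

(b) Use the same $G$ under the null and the alternative. Then $V_0$ is the same, so by (B.6) the two values of $p\lambda_1$ differ by $O_P(1)$. It remains to show that, for every fixed $T$,

$$\sup_xP_0(|p\lambda_1-x|\le T)\to0 .\tag{B.11}$$

Fix $L$ orthonormal smooth vectors. Apply Lemma 6 with $s=0$ repeatedly, projecting out one of them each time. Each normal variable is independent of the subspace that remains, so

$$p\lambda_1=p\lambda_1^{(L)}+\beta_0\chi_L^2+o_P(1),$$

where $\chi^2_L$ is independent of the largest Ritz value $\lambda_1^{(L)}$ of the final subspace. The upper limit of the left side of (B.11) is thus at most $\sup_xP(|\beta_0\chi_L^2-x|\le T+1)$. This tends to zero as $L\to\infty$. ∎
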